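\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\normp}[1]{|\!|\!|{#1}|\!|\!|}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\nrank}{nrank}
\DeclareMathOperator{\rev}{rev}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\range}{range}

\begin{document}

\title{Minimal Indices of Arbitrary Linearization Formulas\\ for Rectangular Matrix Polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}
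\maketitle

\begin{abstract}
The standard linearizations of rectangular matrix polynomials all shift the minimal indices uniformly. We determine how much of this is forced. Let $m>n$ and $k\ge2$. A \emph{linearization formula} is a pencil that depends polynomially on the coefficients of a complex $m\times n$ matrix polynomial $P$ of grade $k$ and is a strong linearization of $P$ for every $P$. We show that every such formula satisfies a right ansatz equation and shifts the right minimal indices uniformly. The same holds for formulas that produce the generalized linearizations of Das and Bora. A linearization formula also shifts the left minimal indices uniformly when $P$ is rank deficient or $m=n+1$. In the remaining case the left minimal indices are arbitrary apart from their sum. This gives an exact description of the Kronecker forms that a linearization formula can take on any finite set of polynomials. In particular, formulas whose Kronecker form does not determine the minimal indices of $P$ exist if and only if $m\ge n+2$. One of them is obtained by changing two entries of a $6\times4$ companion pencil. Finally, for every linearization formula and suitably scaled $P$, small perturbations of the pencil correspond to proportionally small perturbations of $P$.
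\end{abstract}

\section{Introduction}

Matrix polynomials $P(\lambda)=\sum_{i=0}^k\lambda^iA_i$ with $m\times n$ coefficients describe higher order systems of differential and difference equations, and their structural data are basic in control and linear systems theory~\cite{GLR,Kai}.

When $m\ne n$, these data are the finite and infinite elementary divisors together with the left and right minimal indices. Finding them is the complete eigenvalue problem. The usual method is to replace $P$ by a strong linearization and to compute the Kronecker form of that pencil, for instance by the staircase algorithm~\cite{Van}. A strong linearization has the correct elementary divisors, but an individual strong linearization can have essentially any minimal indices~\cite[Section~4]{DDM14}. Each new construction has therefore needed its own recovery theorem.

Many constructions start from the right ansatz equation of Mackey, Mackey, Mehl and Mehrmann~\cite{MMMM},
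\begin{equation}\label{ansatz}
L(\lambda)(\Lambda_k(\lambda)\otimes I_n)=v\otimes P(\lambda),\qquad \Lambda_k(\lambda)=[\lambda^{k-1},\dots,\lambda,1]^T,
\end{equation}
whose solutions form the vector space $\mathbb L_1(P)$. It is an instance of a one-sided factorization $LF=GP$ in the sense of~\cite{GHT}. Recovery theorems were proved for $\mathbb L_1(P)$ in the square singular case in~\cite{DDM09}, for rectangular Fiedler pencils in~\cite{DDM12}, and for block Kronecker pencils and their extensions in~\cite{DLPV,BDPSZ}. Related vector spaces are studied in~\cite{FS,DN}. Das and Bora~\cite{DB} extended $\mathbb L_1(P)$ to rectangular $P$. They showed that for $m>n$ almost all of its members are generalized linearizations (g-linearizations), which can be trimmed to strong linearizations. The recovery theorems for all these strong linearizations have the same form: one constant is added to the right minimal indices and another to the left ones.

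These constructions supply formulas that are valid for all $P$ at once. It is natural to ask whether this alone is responsible for the ansatz equation and the uniform shifts, or whether formulas of a different kind exist. The goal of this paper is to answer this question for complex rectangular polynomials. We assume only that the pencil depends polynomially on the coefficients of $P$ and is correct for every $P$. This includes the companion forms of De Ter\'an, Dopico and Mackey~\cite{DDM14}. Pencils with polynomial dependence on the coefficients were considered for scalar polynomials by De Ter\'an and Hernando~\cite{DH}. We take $m>n$, since the case $m<n$ follows by transposition.

The answer is different on the two sides. On the right, every formula for strong linearizations or strong g-linearizations satisfies an ansatz equation $LF=GP$, shifts the minimal indices uniformly, and has a fixed rule for recovering minimal bases (Theorems~\ref{thm:ansatz} and~\ref{thm:right}). On the left, a formula for strong linearizations shifts the minimal indices uniformly at every \emph{rank deficient} $P$ (Theorem~\ref{thm:left}). At polynomials of full rank only the sum of the left minimal indices is forced. Our main result, Theorem~\ref{thm:main}, shows that on a finite set of polynomials there are no further constraints. As a consequence, every formula for strong linearizations solves the complete eigenvalue problem if $m=n+1$, while for each $m\ge n+2$ some formula does not. Such a formula can be affine in the coefficients when $k\ge3$ and $m$ is large enough, and also in a small quadratic example.

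The global backward stability of linearization has likewise been established one family at a time~\cite{VD,DLPV,DB}. We show that for every formula for strong linearizations, once $P$ is suitably scaled, a slightly perturbed pencil is strictly equivalent to the value of the same formula at a nearby polynomial. The constants depend on the formula and are not explicit. The same analysis shows that the uniform shift is the only possible rule expressing the minimal indices of the pencil in terms of the eigenstructure of $P$.

\section{Definitions and notations}

Throughout, $m>n\ge1$ and $k\ge2$, and $\cP$ is the space of complex $m\times n$ matrix polynomials of grade $k$, that is, of degree at most $k$. We write $\rev_dQ(\lambda)=\lambda^dQ(1/\lambda)$ and omit $d$ when it is the grade. The rank of $Q$ over $\C(\lambda)$ is $\nrank Q$. We say that $P\in\cP$ has \emph{full rank} if $\nrank P=n$ and is \emph{rank deficient} otherwise. For $i\ge j$, the matrix $I_{i,j}$ consists of the first $j$ columns of $I_i$. We also use the $j\times(j+1)$ pencil
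\[
H_j(\lambda)=\begin{bmatrix}-1&\lambda&&\\&\ddots&\ddots&\\&&-1&\lambda\end{bmatrix},
\qquad H_j\Lambda_{j+1}=0 .
\]

The right and left null spaces of $Q$ over $\C(\lambda)$ are $N_r(Q)$ and $N_l(Q)$, both regarded as spaces of columns. A \emph{minimal basis} of such a space is a polynomial basis whose sum of degrees is least. These degrees are the right or left \emph{minimal indices} of $Q$. The \emph{complete eigenstructure} consists of the minimal indices and the finite and infinite elementary divisors.

\begin{definition}
Let $s,a\ge0$, $p=m+s+a$ and $q=n+s$. A $p\times q$ pencil $L$ is a \emph{strong g-linearization} of $P\in\cP$ if $L$ is unimodularly equivalent to $\diag(P,I_{s+a,s})$ and $\rev L$ is unimodularly equivalent to $\diag(\rev P,I_{s+a,s})$. If $a=0$, it is a \emph{strong linearization}.
\end{definition}

The g-linearizations of~\cite{DB} are those of size $km\times kn$. By the Smith form, the definition says exactly that $\nrank L=s+\nrank P$ and that $L$ and $P$ have the same finite and infinite elementary divisors. In particular
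\begin{equation}\label{kerdim}
\dim\ker L(\lambda_0)=\dim\ker P(\lambda_0)\qquad\text{for all }\lambda_0\in\C .
\end{equation}
The following fact is also immediate from the Smith form.

\begin{lemma}\label{lem:simple}
If $Q$ has full column rank over $\C(\lambda)$ and its elementary divisors at $0$ are all linear, then no vector polynomial $z$ with $z(0)\neq0$ satisfies $Q(\lambda)z(\lambda)=O(\lambda^2)$.
\end{lemma}

We collect the known results on matrix polynomials that we need.

\begin{theorem}\label{thm:known}
\begin{itemize}
\item[(a)] {\rm\cite{For}} A polynomial basis is minimal if and only if its vectors are linearly independent at every $\lambda_0\in\C$ and their leading coefficients are linearly independent. If the minimal indices are $d_j$, the vector polynomials of degree at most $d$ in the space form a complex vector space of dimension $\sum_j\max(d-d_j+1,0)$.
\item[(b)] {\rm(Index sum theorem~\cite{DDM14})} If $Q$ has grade $d$, then the degrees of its finite and infinite elementary divisors and all its minimal indices add up to $d\cdot\nrank Q$.
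\item[(c)] {\rm(Kronecker~\cite{Gan})} Two pencils of the same size are strictly equivalent if and only if they have the same complete eigenstructure. A pencil of full column rank over $\C(\lambda)$ is strictly equivalent to the direct sum of a regular pencil and one block $H_j^T$ for each left minimal index $j$.
\item[(d)] {\rm\cite[Sections 3 and 4]{DLPV}} Let $\epsilon,\eta\ge0$ with $\epsilon+\eta=k-1$, and let $M$ be a pencil with $(\Lambda_{\eta+1}^T\otimes I_m)M(\Lambda_{\epsilon+1}\otimes I_n)=P$. Then the block Kronecker pencil
\begin{equation}\label{BK}
\begin{bmatrix}M&H_\eta^T\otimes I_m\\ H_\epsilon\otimes I_n&0\end{bmatrix}
\end{equation}
is a strong linearization of $P$ with $s=n\epsilon+m\eta$. Its right and left minimal indices are those of $P$ increased by $\epsilon$ and $\eta$ respectively.
\end{itemize}
\end{theorem}

We denote by $K^{\epsilon,\eta}_P$ the pencil~\eqref{BK} for a fixed choice of $M$ that is linear in $P$.

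\section{Formulas for generalized linearizations}

In this section we define the class of constructions to be studied and show that each of them satisfies an ansatz equation.

\subsection{Linearization formulas and g-formulas}

\begin{definition}
A \emph{g-formula} is a map $P\mapsto L_P(\lambda)=\lambda X_P+Y_P$ from $\cP$ to the $p\times q$ pencils such that
\begin{itemize}
\item[(i)] the entries of $X_P$ and $Y_P$ are polynomials in the entries of $A_0,\dots,A_k$, and
\item[(ii)] $L_P$ is a strong g-linearization of $P$ for every $P\in\cP$.
\end{itemize}
It is a \emph{linearization formula} if $a=0$, and it is \emph{affine} if the polynomials in (i) have degree at most one.
\end{definition}

Complex conjugates are not allowed in (i). A formula with real coefficients is covered as long as it is valid for complex $P$. The pencils $K^{\epsilon,\eta}_P$ and the Fiedler pencils are linearization formulas. Pencils in the space $\mathbb L_1(P)$ of~\cite{DB} give a g-formula when the ansatz vector is fixed and nonzero, the free parameters depend polynomially on $P$, and the full $Z$-rank condition of~\cite{DB} holds for all $P$.

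If $L$ is a g-formula, then so is $P\mapsto\rev L_{\rev P}$. We call it the \emph{reversed formula}.

\subsection{Every g-formula satisfies an ansatz equation}

Let $S$ be the ring of polynomials in $\lambda$ and the entries of $A_0,\dots,A_k$. A matrix $F$ over $S$ gives a matrix polynomial $F_P(\lambda)$ for each $P$. We consider all eigenpairs of all polynomials at once:
\[
\hat\cE=\{(P,\lambda,x)\in\cP\times\C\times(\C^n\setminus\{0\}):P(\lambda)x=0\}.
\]
Let $\cE$ be the image of $\hat\cE$ in $\cP\times\C\times\PP^{n-1}$. We will study the kernel of $L_P(\lambda)$ as a line bundle, a device that is classical for determinantal representations~\cite{Bea}.

The variety $\cE$ is a vector bundle over $\C\times\PP^{n-1}$. It is therefore smooth and irreducible, and every line bundle on it is the pullback of some $\cO(d)$ from $\PP^{n-1}$. The sections of $\cO(d)$ are the regular functions on $\hat\cE$ that are homogeneous of degree $d$ in $x$. On a smooth variety, line bundles and their sections extend across closed subsets of codimension at least two. We refer to~\cite[Section~II.6]{Har} for this background. The next lemma is proved in the appendix.

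\begin{lemma}\label{lem:koszul}
Every regular function on $\hat\cE$ that is homogeneous of degree one in $x$ has the form $c^Tx$ with $c\in S^n$. It vanishes identically if and only if $c^T=g^TP(\lambda)$ for some $g\in S^m$.
\end{lemma}

We first treat finite values of $\lambda$.

\begin{lemma}\label{lem:chart}
For every g-formula $L$ there are $F\in S^{q\times n}$ and $G\in S^{p\times m}$ such that $L_PF_P=G_PP$ and such that $F_P(\lambda_0)$ maps $\ker P(\lambda_0)$ bijectively onto $\ker L_P(\lambda_0)$ for all $P\in\cP$ and $\lambda_0\in\C$.
\end{lemma}

\begin{proof}
For $2\le j\le n$, let $\cE_j\subset\cE$ be the closed set where $\dim\ker P(\lambda)\ge j$. For fixed $\lambda$ and $x$, the matrix $P(\lambda)$ induces an arbitrary linear map $\C^n/\C x\to\C^m$, and the condition is that this map has rank at most $n-j$. Since $m>n$,
\begin{equation}\label{codim}
\operatorname{codim}\cE_j=(j-1)(m-n+j)\ge j^2-1>j .
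\end{equation}
By~\eqref{kerdim}, the kernels of $L_P(\lambda)$ form a line bundle on $\cE\setminus\cE_2$. It is the restriction of some $\cO(-d)$, and its inclusion in $\C^q$ extends across $\cE_2$. We obtain a regular map $z:\hat\cE\to\C^q$, homogeneous of degree $d$ in $x$, with
\[
L_P(\lambda)z(P,\lambda,x)=0,
\]
whose zero set $\mathcal Z\subset\cE$ lies in $\cE_2$. We claim that $\mathcal Z$ is empty and that $d=1$. If $n=1$, then $\cE_2$ is empty and $\cO(1)$ is trivial, so we may take $d=1$. Assume now that $n\ge2$.

\emph{The set $\mathcal Z$ is empty.} Otherwise choose a point of $\mathcal Z$ at which $j=\dim\ker P(\lambda)$ is least, so that $\mathcal Z\subset\cE_j$. At this point $L_P(\lambda)$ has a nonsingular submatrix of order $q-j$. In a neighbourhood, the equation $L_P(\lambda)z=0$ therefore expresses $q-j$ components of $z$ linearly in terms of the other $j$. So $\mathcal Z$ is locally defined by $j$ equations, and has codimension at most $j$ by Krull's height theorem. This contradicts~\eqref{codim}.

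\emph{The degree $d$ is one.} Put $J=I_{m,n}$, and for $E\in\C^{m\times n}$ put $M(E)=L_{E+\lambda J}(0)$. The space $\mathcal N=\ker M(0)$ has dimension $n$. Let $\Pi$ be the projection of $\C^p$ onto $\C^p/\range M(0)$, and let
\[
T(E)=\Pi\,\frac{d}{d\tau}M(\tau E)\Big|_{\tau=0}\quad\text{restricted to }\mathcal N .
\]
This is linear in $E$.

We show that $T(J)$ is injective. The matrices $L_{\tau J+\lambda J}(-\tau)$ have rank $s$ for all $\tau$, so their derivative at $\tau=0$ maps $\mathcal N$ into $\range M(0)$. Hence $T(J)=\Pi X_{\lambda J}$ on $\mathcal N$. If $T(J)z_0=0$, there is a $z_1$ with $X_{\lambda J}z_0+M(0)z_1=0$, and then $L_{\lambda J}(\lambda)(z_0+\lambda z_1)=O(\lambda^2)$. Lemma~\ref{lem:simple} gives $z_0=0$.

Let $\zeta(x)=z(\lambda J,0,x)\in\mathcal N\setminus\{0\}$. If $Ex=0$, then differentiating $M(\tau E)\,z(\tau E+\lambda J,0,x)=0$ gives
\begin{equation}\label{Tzeta}
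T(E)\zeta(x)=0 .
\end{equation}
Now $T(J)\zeta(x)\ne0$, and $J$ is a sum of matrices of rank one. So there are $u\in\C^m$ and a linear functional $f$ such that $f(T(uw^T)\zeta(x))$ is not identically zero in $(w,x)$. Define a linear map $B:\mathcal N\to\C^n$ by $w^TB\xi=f(T(uw^T)\xi)$. By~\eqref{Tzeta}, $w^TB\zeta(x)=0$ whenever $w^Tx=0$. Therefore
\[
B\zeta(x)=h(x)x,
\]
where $h\not\equiv0$ is regular on $\C^n\setminus\{0\}$ and homogeneous of degree $d-1$. Since $n\ge2$, $h$ is a polynomial. The range of $B$ contains every $x$ with $h(x)\neq0$, so $B$ is bijective. As $\zeta(x)\ne0$, the polynomial $h$ has no zero in $\C^n\setminus\{0\}$. It is therefore constant, and $d=1$.

By Lemma~\ref{lem:koszul}, $z=F_P(\lambda)x$ for some $F$ over $S$. Since $L_PF_Px$ vanishes on $\hat\cE$, the same lemma gives $L_PF_P=G_PP$. Since $z$ has no zeros, $F_P(\lambda_0)$ is injective on $\ker P(\lambda_0)$, and~\eqref{kerdim} completes the proof.
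\end{proof}

The shift of the minimal indices appears when this equation is compared with the one at infinity.

\begin{theorem}\label{thm:ansatz}
For every g-formula $L$ there are an integer $\epsilon\ge0$, matrices $F,G,\tilde F,\tilde G$ over $S$, and a matrix $D$ over $S[1/\lambda]$ such that, for all $P\in\cP$,
\begin{gather}
L_PF_P=G_PP,\qquad (\rev L_P)\tilde F_P=\tilde G_P\rev P,\label{FG}\\
F_P(\lambda)-\lambda^\epsilon\tilde F_P(1/\lambda)=D_P(\lambda)P(\lambda).\label{glue}
\end{gather}
At each $\lambda_0\in\C$, the matrix $F_P$ maps the kernel of $P$ bijectively onto that of $L_P$, and $\tilde F_P$ maps the kernel of $\rev P$ bijectively onto that of $\rev L_P$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:chart}, applied to $L$ and to the reversed formula, gives~\eqref{FG} and the last assertion. On the part of $\hat\cE$ where $\lambda\ne0$, the vectors $F_P(\lambda)x$ and $\tilde F_P(1/\lambda)x$ are nonzero and lie in $\ker L_P(\lambda)$. They are parallel outside $\cE_2$, and hence everywhere by continuity. Their ratio is a regular function without zeros on a vector bundle over $(\C\setminus\{0\})\times\PP^{n-1}$. Such a function is constant on each fibre and constant along $\PP^{n-1}$. So it equals $c\lambda^\epsilon$ for some $c\ne0$ and some integer $\epsilon$. We absorb $c$ into $\tilde F$ and $\tilde G$.

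The left side of~\eqref{glue}, multiplied by a large power of $\lambda$, is now a matrix over $S$ that annihilates $x$ on $\hat\cE$. Lemma~\ref{lem:koszul} gives~\eqref{glue}. At $P=0$ this reads $F_0(\lambda)=\lambda^\epsilon\tilde F_0(1/\lambda)$. So the nonzero polynomial $F_0$ has degree at most $\epsilon$, and $\epsilon\ge0$.
\end{proof}

The g-linearizations of~\cite{DB} and their trimmed versions have $kn$ columns. For this number of columns, the factor $\Lambda_k\otimes I_n$ of~\eqref{ansatz} is always present.

\begin{corollary}\label{cor:kn}
Every g-formula has $q\ge kn$ columns. If $q=kn$, then $\epsilon=k-1$ and
\[
L_P(\lambda)\,V_P\,(\Lambda_k(\lambda)\otimes I_n)=G'_P(\lambda)P(\lambda)
\]
for matrices $V$ and $G'$ over $S$, where $V$ is independent of $\lambda$ and $V_P(\Lambda_k\otimes I_n)$ agrees with $F_P$ on the kernel of $P(\lambda)$.
\end{corollary}

\begin{proof}
The polynomial $Q=\diag(\lambda^k-1,\dots,\lambda^k-n)$ has $kn$ distinct eigenvalues $\lambda_j$, with eigenvectors $x_j$. If $U\in\C^{m\times n}$ has rank $n$, then $L_{UQ}$ has full column rank. By Theorem~\ref{thm:known}(c), its eigenvectors $F_{UQ}(\lambda_j)x_j$ are linearly independent. Hence $q\ge kn$.

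If $q=kn$, the determinant of these vectors is a polynomial in $U$. Its zeros lie in a set of codimension $m-n+1\ge2$, so it has none. Taking $U=0$ and using $\deg F_0\le\epsilon$ gives $kn\le(\epsilon+1)n$. On the other hand, $F_0$ has rank $n$ at every point, and so does its coefficient $\tilde F_0(0)$ of $\lambda^\epsilon$. Its columns are thus a minimal basis of $N_r(L_0)$, and the index sum theorem gives $n\epsilon\le s=(k-1)n$. So $\epsilon=k-1$.

Write $D=D^++D^-$, where $D^-$ contains the negative powers of $\lambda$. Then
\[
F_P-D^+_PP=\lambda^{k-1}\tilde F_P(1/\lambda)+D_P^-P
\]
is a polynomial of degree at most $k-1$, so it has the form $V_P(\Lambda_k\otimes I_n)$. Take $G'=G-LD^+$.
\end{proof}

\section{Recovery of minimal indices and bases from a formula}

In this section $L$ is a g-formula, and $\epsilon,F,G,\tilde F,\tilde G,D$ are as in Theorem~\ref{thm:ansatz}.

\subsection{Recovery of right minimal indices and bases}

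The matrix $\left[\begin{smallmatrix}F_P(\lambda)\\P(\lambda)\end{smallmatrix}\right]$ has rank $n$ at every point of $\cP\times\C$. By the Nullstellensatz its maximal minors generate the unit ideal of $S$, so it has a left inverse over $S$:
\begin{equation}\label{leftinv}
R_PF_P+R'_PP=I_n .
\end{equation}

\begin{theorem}\label{thm:right}
Let $L$ be a g-formula. For every $P\in\cP$, the right minimal indices of $L_P$ are those of $P$ increased by $\epsilon$. Multiplication by $F_P$ is a bijection from the right minimal bases of $P$ to those of $L_P$, and its inverse is multiplication by $R_P$.
\end{theorem}

\begin{proof}
The spaces $N_r(P)$ and $N_r(L_P)$ have the same dimension. By~\eqref{FG} and~\eqref{leftinv}, $x\mapsto F_Px$ is an isomorphism between them, with inverse $R_P$. Both maps preserve vector polynomials. If $x\in N_r(P)$ has degree $d$, then~\eqref{glue} gives
\[
\lambda^{d+\epsilon}(F_Px)(1/\lambda)=\tilde F_P(\lambda)\rev_dx(\lambda).
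\]
The right side is a polynomial. It is nonzero at $0$, because $\rev_dx(0)$ is a nonzero vector in the kernel of $\rev P(0)$. Hence $F_Px$ has degree exactly $d+\epsilon$. The polynomial bases of the two spaces therefore correspond, with every degree increased by $\epsilon$, and so do the minimal ones.
\end{proof}

\subsection{Recovery of left minimal indices and bases}

We now assume $a=0$ and show that $G$ plays the role of $R$ on the left, at the points where $P(\lambda)$ has a kernel. We use two facts about a holomorphic germ $f:(\C^c,0)\to(\C^c,0)$ with an isolated zero~\cite[Chapter~5, Sections 1 and 2]{GH}.
\begin{itemize}
\item[(H1)] The local topological degree of $f$ equals one if and only if its Jacobian at $0$ is nonsingular.
\item[(H2)] If $f(u)=T(u)u$ with $T$ holomorphic, then $\det T\not\equiv0$. Indeed, by the transformation law for residues, the form $\det T\,du_1\cdots du_c/(f_1\cdots f_c)$ has residue one.
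\end{itemize}

\begin{lemma}\label{lem:left}
Let $L$ be a linearization formula. If $\rank P(\lambda_0)<n$, then $G_P(\lambda_0)^T$ maps $\ker L_P(\lambda_0)^T$ bijectively onto $\ker P(\lambda_0)^T$. The same holds for $\rev P$, $\rev L_P$ and $\tilde G_P$.
\end{lemma}

\begin{proof}
By~\eqref{FG}, $G_P(\lambda_0)^T$ maps the first kernel into the second. The two have equal dimension because $a=0$. So it suffices to prove that
\begin{equation}\label{onto}
\range L_P(\lambda_0)+\range G_P(\lambda_0)=\C^p
\end{equation}
at every point of $\cE$. The last assertion then follows by using the reversed formula.

\emph{Equation~\eqref{onto} holds at some point.} Let $c=m-n+1$ and $P_u=\diag(I_{n-1},\lambda u)$ for $u\in\C^c$. We use the subscript $u$ in place of $P_u$. The matrix $L_u(0)$ has rank $q-1=p-c$ for all $u$. So near $u=0$ there is a holomorphic $c\times p$ matrix $\Pi(u)$ whose kernel is $\range L_u(0)$. Put
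\[
T(u)=\Pi(u)G_u(0)\begin{bmatrix}0\\I_c\end{bmatrix}.
\]
Suppose that $u\ne0$ and $T(u)u=0$. Then $G_u(0)\left[\begin{smallmatrix}0\\u\end{smallmatrix}\right]=L_u(0)z_1$ for some $z_1$, and~\eqref{FG} gives
\[
L_u(\lambda)\bigl(F_u(\lambda)e_n-\lambda z_1\bigr)=O(\lambda^2).
\]
Since $F_u(0)e_n\ne0$, this contradicts Lemma~\ref{lem:simple}. So $T(u)u$ has an isolated zero. By (H2), $T(u)$ is nonsingular for some $u$, and~\eqref{onto} holds at $(P_u,0)$.

\emph{Equation~\eqref{onto} holds at all points or at none.} The map $(P,\lambda,[x])\mapsto(P,\lambda,[F_P(\lambda)x])$ sends $\cE$ onto
\[
\cE'=\{(P,\lambda,[z])\in\cP\times\C\times\PP^{q-1}:L_P(\lambda)z=0\}.
\]
It has the left inverse $[z]\mapsto[R_P(\lambda)z]$, which is holomorphic near $\cE'$. Hence $\cE'$ is a connected complex submanifold, and its codimension is $q+m-n=p$.

In an affine chart of $\PP^{q-1}$, the set $\cE'$ is the zero set of the $p$ functions $\sigma=L_P(\lambda)z$. Write $A=P(\lambda)$ and differentiate $LF=GA$ with respect to $(P,\lambda)$. At a point with $Ax=0$ and $z=Fx$ we get
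\[
d\sigma=G\,(dA)\,x+L\bigl(dz-(dF)x\bigr).
\]
Here $(dA)x$ is arbitrary, and $dz$ is arbitrary modulo $z\in\ker L$. So~\eqref{onto} says that $d\sigma$ is surjective.

Choose local coordinates $(w,t)$, with $w\in\C^p$, in which $\cE'=\{w=0\}$. For all small $t$, the map $\sigma(\cdot,t)$ vanishes in a fixed closed ball only at $w=0$. By homotopy invariance its local degree there does not depend on $t$. By (H1), this degree is one exactly when $d\sigma$ is surjective at $(0,t)$. The set on which~\eqref{onto} holds is therefore open and closed in $\cE'$.
\end{proof}

\begin{theorem}\label{thm:left}
Let $L$ be a linearization formula and put $\eta=k-1-\epsilon$. Then $\eta\ge0$ and $s=n\epsilon+m\eta$, and the following hold.
\begin{itemize}
\item[(a)] If $P$ is rank deficient, the left minimal indices of $L_P$ are those of $P$ increased by $\eta$. Multiplication by $G_P^T$ takes every left minimal basis of $L_P$ to a left minimal basis of $P$.
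\item[(b)] If $P$ has full rank, the sum of the $m-n$ left minimal indices of $L_P$ exceeds the corresponding sum for $P$ by $(m-n)\eta$.
\end{itemize}
\end{theorem}

\begin{proof}
The second equation in~\eqref{FG} can be written as
\[
L_P(\lambda)\,\lambda^\epsilon\tilde F_P(1/\lambda)=\lambda^{-\eta}\tilde G_P(1/\lambda)P(\lambda).
\]
Together with the first equation and~\eqref{glue}, it shows that
\[
\Gamma_P(\lambda)=G_P(\lambda)-\lambda^{-\eta}\tilde G_P(1/\lambda)-L_P(\lambda)D_P(\lambda)
\]
satisfies $\Gamma_P(\lambda)P(\lambda)=0$ for all $P$ and all $\lambda\ne0$. Differentiate this identity with respect to $A_0$ in the direction $E$, and apply the result to a vector $x\ne0$ with $P(\lambda)x=0$. This gives $\Gamma_P(\lambda)Ex=0$ for every $E$. So $\Gamma_P(\lambda)=0$ wherever $\rank P(\lambda)<n$.

Let $P$ be rank deficient. Then $\Gamma_P=0$, and Lemma~\ref{lem:left} applies at every $\lambda_0$, both to $P$ and to $\rev P$. Let $\{y_j\}$ be a minimal basis of $N_l(L_P)$, with degrees $d_j$. The vectors $G_P^Ty_j$ lie in $N_l(P)$ and are independent at every $\lambda_0$, and their number is $\dim N_l(P)$. From $\Gamma_P=0$ we obtain
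\[
\lambda^{d_j-\eta}(G_P^Ty_j)(1/\lambda)=\tilde G_P(\lambda)^T\rev_{d_j}y_j(\lambda).
\]
The vectors $\rev_{d_j}y_j(0)$ are independent and lie in the kernel of $\rev L_P(0)^T$. By Lemma~\ref{lem:left}, the right sides are therefore independent at $0$. So the vectors $G_P^Ty_j$ have degrees $d_j-\eta$ and independent leading coefficients. Theorem~\ref{thm:known}(a) proves (a).

By (a) and Theorem~\ref{thm:right}, the pencil $L_0$ has $m$ left minimal indices equal to $\eta$ and $n$ right minimal indices equal to $\epsilon$. It has no eigenvalues and its rank is $s$. Hence $\eta\ge0$, and $s=n\epsilon+m\eta$ by the index sum theorem. If $P$ has full rank, the same theorem shows that the two sums in (b) differ by $(s+n)-kn=(m-n)\eta$.
\end{proof}

Since $m\ne n$, the size of a linearization formula determines both of its shifts. Part (a) also explains why the familiar constructions shift the left minimal indices uniformly for \emph{all} $P$.

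\begin{corollary}\label{cor:block}
Let $L$ be a linearization formula. Suppose there are a linearization formula $L^+$ for $(m+1)\times(n+1)$ polynomials of grade $k$ and a fixed pencil $B$ such that $L^+_{P\oplus0}$ is strictly equivalent to $L_P\oplus B$ for all $P\in\cP$. Then for every $P$ the left minimal indices of $L_P$ are those of $P$ increased by $\eta$.
\end{corollary}

\begin{proof}
The polynomial $P\oplus0$ is rank deficient, and its left minimal indices are those of $P$ together with one zero. Apply Theorem~\ref{thm:left}(a) to $L^+$. The case $P=0$ shows that the left shift of $L^+$ is $\eta$ and that $B$ has the single left minimal index $\eta$. Removing this index for general $P$ gives the result.
\end{proof}

The hypothesis holds for any template that is valid in all sizes and whose blocks are multiples of square identity matrices or linear combinations of the $A_i$.

\section{Linearizations arising from formulas}

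We now show that the restrictions found so far are the only ones.

\subsection{The left minimal indices at full rank can be prescribed}

For a $(j+1)\times j$ matrix $Z$, let $\kappa(Z)\in\C^{j+1}$ be the vector whose $i$-th entry is $(-1)^i$ times the minor obtained by deleting row $i$. Then $\kappa(Z)^TZ=0$, and $\kappa(Z)\ne0$ if and only if $\rank Z=j$.

\begin{lemma}\label{lem:move}
Let $W\in\C^{(q+1)\times p}$ and $u\in\C^p$ satisfy $Wu=0$, and let $\omega,t\in\C$. For any $p\times q$ pencil $B=\lambda X+Y$, the pencil
\begin{equation}\label{move}
B'=B+t\,u\,y^TX,\qquad y=W^T\kappa(WB(\omega)),
\end{equation}
has the same normal rank and the same finite and infinite elementary divisors as $B$. If $\nrank B<q$, then $B'=B$.
\end{lemma}

\begin{proof}
If $\rank WB(\omega)<q$, then $y=0$ and $B'=B$. Otherwise $WB'(\omega)=WB(\omega)$ has rank $q$. So both pencils have full column rank, and $\omega$ is an eigenvalue of neither. Since $y^TB(\lambda)=(\lambda-\omega)y^TX$, we have
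\[
B'(\lambda)=\Bigl(I+\frac{t\,uy^T}{\lambda-\omega}\Bigr)B(\lambda).
\]
As $y^Tu=0$, the inverse of this factor is obtained by changing the sign of $t$. The factor is thus analytic and invertible at every point of $\C\cup\{\infty\}$ other than $\omega$, and it preserves the elementary divisors at those points.
\end{proof}

The operation~\eqref{move} is polynomial in $B$ and $t$. It therefore turns a g-formula into a g-formula, even if $t$ is a polynomial function of $P$.

\begin{theorem}\label{thm:free}
Let $L$ be a g-formula with $p-q\ge2$, and let $P_1,\dots,P_r\in\cP$ be distinct and of full rank. For each $i$, choose any $p-q$ nonnegative integers with the same sum as the left minimal indices of $L_{P_i}$. Then there is a g-formula $L'$ of the same size such that each $L'_{P_i}$ has the chosen left minimal indices, and $L'_P=L_P$ for all rank deficient $P$.
\end{theorem}

\begin{proof}
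Any list can be brought to the unique list of the same length and sum whose entries differ by at most one, by steps
\[
(\alpha,\beta)\longmapsto(\alpha-1,\beta+1),\qquad\alpha\ge\beta+2 .
\]
It is therefore enough to carry out one such step, or its inverse, at one $P_i$, without changing the pencil at the other $P_j$ or at rank deficient polynomials.

Choose $\omega\in\C$ that is not an eigenvalue of $P_i$, and put $\mu=\lambda-\omega$. Consider a pencil in Kronecker form
\[
B_0=H_\alpha(\mu)^T\oplus H_\beta(\mu)^T\oplus\cdots,
\]
where the dots stand for the blocks $H_j(\mu)^T$ of the other left minimal indices and the regular part of $L_{P_i}$. Let $W$ be the matrix that deletes the last row of each singular block except the first block. It keeps $q+1$ rows. Let $u$ be the coordinate vector of the last row of the second block, so that $Wu=0$.

The matrix $WB_0(\omega)$ is the direct sum of $H_\alpha(0)^T$ and a nonsingular matrix. Hence $y=c\,e_{\alpha+1}$ with $c\ne0$, and $y^TX=c\,e_\alpha^T$. With $t=1/c$, the operation~\eqref{move} gives
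\[
B_1=B_0+ue_\alpha^T .
\]
Since $WB_1=WB_0$, the same operation with $t=-1/c$ takes $B_1$ back to $B_0$.

The new entry couples the first two blocks. The left null space of the coupled block has dimension two, and direct multiplication shows that it contains
\[
\begin{bmatrix}0_\alpha\\-1\\ \mu\Lambda_{\beta+1}(\mu)\end{bmatrix}
\qquad\text{and}\qquad
\begin{bmatrix}\Lambda_\alpha(\mu)\\0\\ \Lambda_{\beta+1}(\mu)\end{bmatrix}.
\]
These vectors have degrees $\beta+1$ and $\alpha-1$. They are independent at every point, and their leading coefficients are independent. So they form a minimal basis, and passing from $B_0$ to $B_1$ performs the required step.

Now multiply the whole formula by constant nonsingular matrices so that $L_{P_i}=B_0$, or $L_{P_i}=B_1$ for the inverse step. Choose a polynomial function $f$ on $\cP$ with $f(P_i)=1$ and $f(P_j)=0$ for $j\ne i$. Apply~\eqref{move} to $L_P$ with $t=\pm f(P)/c$, and undo the constant multiplications. By Lemma~\ref{lem:move}, the result has the required properties.
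\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $m>n$ and $k\ge2$. Let $P_1,\dots,P_r\in\cP$ be distinct, and let $B_1,\dots,B_r$ be pencils of size $(m+s)\times(n+s)$. There is a linearization formula $L$ with $L_{P_i}$ strictly equivalent to $B_i$ for all $i$ if and only if the following conditions hold.
\begin{itemize}
\item[(a)] Each $B_i$ is a strong linearization of $P_i$.
\item[(b)] $s=n\epsilon+m\eta$ for integers $\epsilon,\eta\ge0$ with $\epsilon+\eta=k-1$.
\item[(c)] Whenever $P_i$ is rank deficient, the right and left minimal indices of $B_i$ are those of $P_i$ increased by $\epsilon$ and $\eta$ respectively.
\end{itemize}
\end{theorem}

\begin{proof}
The conditions are necessary by Theorems~\ref{thm:right} and~\ref{thm:left}. For the converse, start from the formula $K^{\epsilon,\eta}$. If $P_i$ is rank deficient, then $K^{\epsilon,\eta}_{P_i}$ and $B_i$ have the same complete eigenstructure. If $P_i$ has full rank, the two pencils have the same elementary divisors and no right minimal indices. Each has $m-n$ left minimal indices, and their sums agree by the index sum theorem. For $m=n+1$ the indices are then equal. For $m\ge n+2$ they can be made equal by Theorem~\ref{thm:free}. Theorem~\ref{thm:known}(c) completes the proof.
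\end{proof}

\begin{remark}
For the size $km\times kn$ used in~\cite{DB}, we have $p-q=k(m-n)\ge2$. So Theorem~\ref{thm:free} applies even when $m=n+1$. If $P$ has full rank and no eigenvalues, the left minimal indices of $L_P$ add up to $kn$. When $m<(k+1)n$, more than $m-n$ of them can be made nonzero. Then $L_P$ has fewer than $(k-1)(m-n)$ independent constant left null vectors, so it is not strictly equivalent to a linearization bordered by zero rows. Thus a g-formula need not admit the trimming of~\cite{DB}.
\end{remark}

\subsection{Formulas that lose the left minimal indices}

We say that a linearization formula \emph{loses the minimal indices} if two polynomials with different minimal indices are sent to strictly equivalent pencils. For such a formula, the complete eigenstructure of $P$ cannot be deduced from the Kronecker form of $L_P$.

\begin{theorem}\label{thm:lose}
Let $m>n$ and $k\ge2$.
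\begin{itemize}
\item[(a)] If $m=n+1$, then for every linearization formula there are $\epsilon,\eta$ such that $L_P$ is strictly equivalent to $K_P^{\epsilon,\eta}$ for all $P$. No linearization formula loses the minimal indices.
\item[(b)] If $m\ge n+2$, some linearization formula loses the minimal indices.
\item[(c)] If $k\ge3$ and $m$ is sufficiently large in terms of $n$ and $k$, some affine linearization formula loses the minimal indices.
\end{itemize}
\end{theorem}

\begin{proof}
Part (a) follows from Theorems~\ref{thm:right} and~\ref{thm:left}, because a polynomial of full rank then has only one left minimal index.

For (b), let $P'$ and $A_k'$ consist of the first $n+1$ rows of $P$ and $A_k$, and define
\begin{equation}\label{theta}
\Theta(P)=P+\lambda\,e_{n+2}\,\kappa(A'_k)^TP' .
\end{equation}
This has grade $k$ because $\kappa(A_k')^TA_k'=0$, and it is obtained from $P$ by a unimodular row operation. If $\kappa(A'_k)=0$, then $\Theta(P)=P$. Otherwise both polynomials have a coefficient of $\lambda^k$ of rank $n$, so neither has an infinite eigenvalue. Hence $P\mapsto K^{\epsilon,\eta}_{\Theta(P)}$ is a linearization formula. For
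\[
P_t=\begin{bmatrix}H_n(\lambda^k)^T\\ t\lambda e_1^T\\0\end{bmatrix}
\]
we have $\kappa(A_k')=-e_1$, and so $\Theta(P_t)=P_{t+1}$. Counting constant left null vectors shows that $P_0$ has $m-n-1$ left minimal indices equal to zero, while $P_1$ has $m-n-2$. But $\Theta(P_0)=P_1$ and $\Theta(P_1)=P_2$ differ only by a row scaling, so their block Kronecker pencils are strictly equivalent.

For (c), we construct an affine pencil that is strictly equivalent to $K^{0,k-1}_{\Theta(P)}$. After permutations, a block Kronecker pencil for $\Theta(P)$ with $\epsilon=0$ has the form
\[
\begin{bmatrix}M_1&H_{k-1}^T&&\\ \vdots&&\ddots&\\M_m&&&H_{k-1}^T\end{bmatrix},
\]
where $M_i$ is any $k\times n$ pencil such that $\Lambda_k^TM_i$ is row $i$ of $\Theta(P)$. Since $k\ge3$, row $i$ of $P$ can be represented by an $M_i$ that is linear in $P$ and has zero second row. Make this choice for all $i$. Then add to $M_{n+2}$ a pencil representing the correction in~\eqref{theta}, homogeneous of degree $n+1$ in the coefficients of $P'$.

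Consider the triples $(\pi,j,\nu)$, where $\pi$ is a monomial of degree between $1$ and $n$ in the coefficients of $P'$, $1\le j\le n$, and $\nu\in\{0,1\}$. Their number does not depend on $m$. For large $m$ we can therefore assign to each triple its own index $i>n+2$. Add $\pi he_j^T$ to this $M_i$, where $h$ is the first column of $H_{k-1}^T$ if $\nu=1$ and minus its second column if $\nu=0$. Since $\Lambda_k^Th=0$, we still have a block Kronecker pencil for $\Theta(P)$. The second row of block row $i$, which we call the \emph{carrier} of the triple, now equals $\lambda^\nu\pi e_j^T$ in the first $n$ columns. Its other entries do not depend on $P$.

Every term of the pencil that is nonlinear in $P$ lies in some column $j\le n$ and has the form $\ell(P)\lambda^\nu\pi$, where $\ell$ is linear and $(\pi,j,\nu)$ is one of the triples. Remove it by subtracting $\ell(P)$ times the corresponding carrier. Making all these subtractions at once, with the original carriers, multiplies the pencil on the left by $I-\Xi_P$, where $\Xi_P$ is linear in $P$. The result is affine. Only carriers are subtracted, and a carrier is altered only by a carrier whose monomial has lower degree. Hence $\Xi_P$ is nilpotent and $I-\Xi_P$ is nonsingular.
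\end{proof}

For $n=1$ the correction in~\eqref{theta} comes from a row of the B\'ezout matrix of two entries of $P$, and there is a small affine example.

\begin{example}
Let $m=3$, $n=1$, $k=2$ and $P=[f,g,h]^T$, where $f=f_2\lambda^2+f_1\lambda+f_0$ and similarly for $g$ and $h$. Consider
\[
L_P(\lambda)=\begin{bmatrix}
\lambda f_2&-1&0&0\\
\lambda g_2&0&-1&0\\
\lambda h_2&\boxed{\lambda g_2}&\boxed{-\lambda f_2}&-1\\
\lambda f_1+f_0&\lambda&0&0\\
\lambda g_1+g_0&0&\lambda&0\\
\lambda h_1+h_0&0&0&\lambda
\end{bmatrix}.
\]
Without the two boxed entries this is a block Kronecker companion pencil for $P$. With them, add $f_2$ times row 5 and $-g_2$ times row 4 to row 3. The result is a block Kronecker pencil for
\[
\Theta(P)=[\,f,\;g,\;h+\lambda(f_2g-g_2f)\,]^T .
\]
So $L_P$ is a strong linearization of every $P$. The polynomials $[-1,\lambda^2,0]^T$ and $[-1,\lambda^2,\lambda]^T$ have left minimal indices $(0,2)$ and $(1,1)$ respectively. Both are sent to pencils with Kronecker form $H_2^T\oplus H_2^T$.
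\end{example}

\section{Global backward error analysis of arbitrary linearization formulas}

A backward stable algorithm applied to $L_P$ returns the exact eigenstructure of a nearby pencil $L_P+\Delta L$. As in~\cite{VD,DLPV,DB}, we wish to attribute this perturbation to $P$. We write $\normp{\cdot}$ for the Frobenius norm of the array of coefficients. The method is the transversality argument behind versal deformations~\cite{Arn,EEK}.

We use the following special case of the formula of Demmel and Edelman~\cite{DE}. Suppose that a pencil has no eigenvalues, has $n$ right minimal indices, all equal to $\epsilon$, and has $m$ left minimal indices, all equal to $\eta$. Then its strict equivalence orbit has codimension $mn(\epsilon+\eta+2)$.

Let $L$ be a linearization formula, and let the columns of $Z$ be a minimal basis of $N_l(L_0)$. By Theorem~\ref{thm:left}(a), $Z^TG_0$ is constant and nonsingular, so we may assume that $Z^TG_0=I_m$. For a $p\times q$ pencil $B$, put
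\[
\theta_L(B)=Z^TBF_0 .
\]
This has grade $\eta+1+\epsilon=k$, so it lies in $\cP$.

\begin{lemma}\label{lem:versal}
Let $L$ be a linearization formula. There is a holomorphic map $\Psi_L$ from a neighbourhood of $L_0$ in the space of $p\times q$ pencils to $\cP$ such that each $B$ in this neighbourhood is strictly equivalent to $L_{\Psi_L(B)}$. It satisfies $\Psi_L(L_P)=P$ for small $P$, and its derivative at $L_0$ is $\theta_L$.
\end{lemma}

\begin{proof}
The tangent space to the orbit of $L_0$ is $\mathcal T=\{UL_0+L_0V\}$, with $U$ and $V$ constant. It has codimension $mn(k+1)=\dim\cP$, and $\theta_L$ vanishes on it. Differentiating $L_PF_P=G_PP$ at $P=0$ in the direction $E\in\cP$ gives
\begin{equation}\label{thetaL}
\theta_L(dL(E))=Z^T\bigl(G_0E-L_0\,dF(E)\bigr)=E .
\end{equation}
So $dL$ is injective, and the space of pencils is $\mathcal T\oplus dL(\cP)$. Choose a linear space of pairs $(U,V)$ that is mapped isomorphically onto $\mathcal T$. On the product of this space with $\cP$, the map
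\[
(U,V,P)\longmapsto(I+U)L_P(I+V)
\]
has an invertible derivative at $0$. Let $\Psi_L$ be the last component of its local inverse.
\end{proof}

\begin{theorem}\label{thm:stable}
For every linearization formula $L$ there are constants $\rho,\delta,C>0$ with the following property. If $P\in\cP$ is scaled so that $\normp P=\rho$, and $\Delta L$ is any pencil with $\normp{\Delta L}\le\delta$, then $L_P+\Delta L$ is strictly equivalent to $L_{P+\Delta P}$ for some $\Delta P\in\cP$ with
\[
\frac{\normp{\Delta P}}{\normp P}\le C\,\frac{\normp{\Delta L}}{\normp{L_P}} .
\]
In particular, $L_P+\Delta L$ is a strong linearization of $P+\Delta P$, and their minimal indices are related as in Theorems~\ref{thm:right} and~\ref{thm:left}.
\end{theorem}

\begin{proof}
Choose $\delta$ so that $\Psi_L$ is defined and Lipschitz, with constant $c$, on the closed ball of radius $2\delta$ about $L_0$. Choose $\rho$ so that $\normp{L_P-L_0}\le\delta$ and $\Psi_L(L_P)=P$ whenever $\normp P\le\rho$. Then $\Delta P=\Psi_L(L_P+\Delta L)-P$ satisfies $\normp{\Delta P}\le c\,\normp{\Delta L}$. We may take $C=c(\normp{L_0}+\delta)/\rho$.
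\end{proof}

Global backward stability in the sense of~\cite{DLPV,DB} also requires a rule for the minimal indices that survives the perturbation. By Theorem~\ref{thm:stable}, any rule that is valid for all $P$ does survive. The last result shows that there is only one candidate.

\begin{theorem}\label{thm:rule}
Let $L$ be a linearization formula such that the left minimal indices of $L_P$ depend only on the complete eigenstructure of $P$. Then $L_P$ is strictly equivalent to $K^{\epsilon,\eta}_P$ for every $P\in\cP$.
\end{theorem}

\begin{proof}
By Theorems~\ref{thm:right} and~\ref{thm:left}, only the left minimal indices at polynomials of full rank are in question. Scaling $P$ does not change its eigenstructure, so it suffices to treat small $P$.

Write $K=K^{\epsilon,\eta}$. After a constant strict equivalence we may assume that $L_0=K_0$. Put $\Phi(P)=\Psi_K(L_P)$ for small $P$. Then $L_P$ is strictly equivalent to $K_{\Phi(P)}$, so $\Phi(P)$ and $P$ have the same normal rank and elementary divisors. Two minimal bases of a space whose minimal indices are all equal differ by a constant nonsingular factor. Hence $\theta_K=U\theta_LV$ for constant nonsingular $U$ and $V$, and~\eqref{thetaL} gives
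\[
\Phi(P)=UPV+O(\normp P^2).
\]
In particular, $\Phi$ is invertible near $0$.

Fix a collection of elementary divisors. Let $\mathcal I$ be the finite set of lists of left minimal indices that occur for polynomials in $\cP$ of full rank with these elementary divisors. By hypothesis, $\Phi$ induces a map $\varphi:\mathcal I\to\mathcal I$. Each list occurs for arbitrarily small polynomials and $\Phi$ is locally invertible, so $\varphi$ is surjective. It is therefore a permutation.

For $\iota\in\mathcal I$, let $\nu_d(\iota)=\sum_j\max(d-\iota_j+1,0)$. This is the dimension of the space of left null vectors of degree at most $d$, so it is an upper semicontinuous function of the polynomial. Since $\Phi(tP)/t\to UPV$ as $t\to0$, we have $\nu_d(\varphi(\iota))\le\nu_d(\iota)$ for all $d$ and $\iota$. Summing over $\mathcal I$ shows that equality holds throughout. The numbers $\nu_d$ determine the list, so $\varphi$ is the identity.
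\end{proof}

\section{Conclusion}

For complex $m\times n$ matrix polynomials with $m>n$ and grade at least two, we have determined the Kronecker forms that a linearization formula can take on any finite set of polynomials. The right ansatz equation and the uniform shift of the right minimal indices follow from polynomial dependence and validity for all $P$. So do the uniform shift of the left minimal indices at rank deficient polynomials and the backward error bound after scaling. The left minimal indices at polynomials of full rank are free apart from their sum, and they can be lost when $m\ge n+2$. The familiar block constructions retain them because they remain valid when $P$ is bordered by zeros.

The results on the right side and Theorem~\ref{thm:free} hold for all g-formulas. For g-formulas with $a>0$ we have not classified the left minimal indices at rank deficient polynomials. It also remains to find all triples $(m,n,k)$ for which an affine formula can lose the minimal indices.

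\section{Appendix: Proof of Lemma~\ref{lem:koszul}}

Regard $\cP\times\C\times\PP^{n-1}$ as projective space over the ring $S$. The $m$ equations $P(\lambda)x=0$ have independent differentials, as one sees by varying $A_0$. They therefore define $\cE$ as a reduced scheme, and their Koszul complex is exact. Twisted by $\cO(1)$, it reads
\[
0\to\mathcal K_m\to\cdots\to\mathcal K_1\to\mathcal K_0\to\cO_{\cE}(1)\to0,
\qquad\mathcal K_j=\cO(1-j)^{\binom mj}.
\]
On global sections, the map $\mathcal K_1\to\mathcal K_0$ sends $g\in S^m$ to $g^TP(\lambda)x$. Let $\mathcal Z_j$ be the image of $\mathcal K_j$ in $\mathcal K_{j-1}$, and put $\mathcal Z_{m+1}=0$. The first assertion of the lemma follows if $H^1(\mathcal Z_1)=0$, and the second follows if $H^1(\mathcal Z_2)=0$.

By the cohomology of projective space over a Noetherian ring~\cite[Theorem~III.5.1]{Har}, $H^i(\cO(e))=0$ whenever $i\ge1$ and $e\ge-i$. Thus $H^j(\mathcal K_j)=0$ for $j\ge1$, and $H^{j-1}(\mathcal K_j)=0$ for $j\ge2$. The exact sequences $0\to\mathcal Z_{j+1}\to\mathcal K_j\to\mathcal Z_j\to0$ now give injections
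\[
H^j(\mathcal Z_j)\hookrightarrow H^{j+1}(\mathcal Z_{j+1})\quad(j\ge1),
\qquad
H^{j-1}(\mathcal Z_j)\hookrightarrow H^{j}(\mathcal Z_{j+1})\quad(j\ge2).
\]
Both chains end in a cohomology group of $\mathcal Z_{m+1}=0$. Hence $H^1(\mathcal Z_1)=H^1(\mathcal Z_2)=0$. \hfill$\square$

\end{document}
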